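# Almost sure convergence of weighted sums and of the least squares estimator for Janson's pairwise independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Janson's pairwise independent errors $\varepsilon_n=F^{-1}(\{U+nV\})$, where $U,V$ are independent and uniform on $[0,1]$ and $F$ has mean zero and finite variance. Three properties turn out to be equivalent: Kolmogorov's maximal inequality up to a constant, almost sure convergence of $\sum a_n\varepsilon_n$ for all square summable weights, and strong consistency of least squares for every scalar design with divergent sum of squares. Writing $T(t)=P(|\varepsilon_1|>t)$, we prove that they hold if $\int_0^\infty\sqrt{T(t)}\,dt<\infty$, and that they fail unless $\int_x^{x^2}\sqrt{T(t)}\,dt\to0$. For tails $T(t)\asymp t^{-2}(\ln t)^{-\gamma}$ with $\gamma>1$, they therefore hold exactly when $\gamma>2$. For these tails, Doob's $L^2$ inequality holds up to a constant exactly when $\gamma>3$. For general $F$ a gap remains between the necessary and the sufficient conditions.

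*Keywords:* Pairwise independence; weighted sums; maximal inequalities; least squares; directional Hilbert transform.

## 1. Introduction

Let $U,V$ be independent and uniform on $\mathbb T=\mathbb R/\mathbb Z$. Let $g$ be the quantile function of a distribution $F$, extended from $(0,1)$ with period one. The variables
$$\varepsilon_n=g(U+nV),\qquad n\ge1, \tag{1.1}$$
are pairwise independent with common law $F$. The construction is due to Janson [7]. Up to a scale factor, it is the error sequence with which Xuan, Quyen, An and Dung [15] illustrate their weak law for weighted sums.

Their motivating statistic is the least squares estimator in the model $Y_n=\beta\alpha_n+\varepsilon_n$, for which
$$\hat\beta_n-\beta=\sum_{k\le n}\alpha_k\varepsilon_k\Big/\sum_{k\le n}\alpha_k^2 .$$
Suppose that $F$ has mean zero and finite variance and that $\sum\alpha_k^2=\infty$. Then $\hat\beta_n\to\beta$ in probability. For independent errors the convergence is almost sure, because of the maximal inequalities of Kolmogorov and Doob:
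$$P\Big(\max_{k\le N}\Big|\sum_{n\le k}a_n\varepsilon_n\Big|>\lambda\Big)\le \frac K{\lambda^2}\sum_{n\le N}a_n^2, \tag{K}$$
$$E\max_{k\le N}\Big|\sum_{n\le k}a_n\varepsilon_n\Big|^2\le K\sum_{n\le N}a_n^2 . \tag{D}$$
We say that (K) or (D) *holds* if it does so for all $N$, all real weights and all $\lambda>0$, with a finite $K$ depending only on $F$.

We ask for which $F$ these facts remain true for the sequence (1.1). The answer depends on the tail. They are true for Gaussian $F$, and whenever a moment of order greater than two is finite. Finite variance is not enough: for some symmetric $F$ with finite variance and some bounded design with $\sum\alpha_k^2=\infty$, the estimator $\hat\beta_n$ is almost surely unbounded. We find the exact thresholds on the scale of tails $t^{-2}(\ln t)^{-\gamma}$, $\gamma>1$.

## 2. Brief review

For general pairwise independent errors with mean zero and a common finite variance, the Rademacher–Menshov theorem gives convergence of $\sum a_n\varepsilon_n$ when $\sum a_n^2\ln^2n<\infty$. Narayanan [13] constructed pairwise independent signs whose partial sums up to time $N$ have expected maximum of order $\sqrt N\ln N$. He also extended (K) to 4-wise independent variables. That result does not cover (1.1), where any two consecutive angles determine all the others.

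Much is known about the series $\sum a_kg(n_kV)$, which has no random starting point. For mean zero $g$ of bounded variation, Lewko and Radziwiłł [12] proved almost sure convergence when $\sum a_k^2(\ln\ln k)^p<\infty$ for some $p>2$. Aistleitner, Berkes and Seip [1] had shown that no $p<2$ suffices. Theorem 4.2 shows that the shift $U$ removes this factor altogether, and it also admits unbounded monotone $g$. To our knowledge, the validity of (K) and (D) for (1.1) has not been determined before.

Our sufficient conditions rest on the theorem of Lacey and Li [10] on directional Hilbert transforms. We transfer it to the torus as in [9], and then interpolate in a standard way (compare [4]). Some input of this depth is needed. Indeed, integrating against $e^{-2\pi iU}$ shows that (D) for a single nondegenerate $F$ implies the Carleson–Hunt inequality in $L^2$ [3, 6].

The main work lies in the necessary conditions. Maximal directional Hilbert transforms are unbounded on $L^2$; see Karagulyan [8] and the example of Christ recorded in [10]. However, the Fourier coefficients of our sums have a product form, and the factor coming from $g$ is prescribed, so those examples cannot be used directly. We reproduce their geometry through the choice of weights, using a Rokhlin-type lemma for the maps $w\mapsto mw$ (compare [2, 5]). A further amplification argument settles the endpoint $\gamma=2$.

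## 3. Preliminaries

In Sections 3 and 4, $F$ has mean zero and finite variance, and $T(t)=P(|\varepsilon_1|>t)$. The letters $c,C$ denote positive absolute constants. We write $e(x)=e^{2\pi ix}$, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Let $g=\sum_{m\ne0}c_me(m\,\cdot)$ be the Fourier expansion of $g$, and put
$$s_m=\operatorname{Im}c_m,\qquad D(x,y)=\sum_{x\le m\le y}s_mm^{-1/2}\quad(x\ge1).$$

We use the multiplicative Følner sets
$$\mathcal Q_J=\Big\{\prod_{p\le J,\ p\text{ prime}}p^{\nu_p}:0\le\nu_p<J^2\Big\}.$$
For each fixed integer $m\ge1$, they satisfy $|m\mathcal Q_J\triangle\mathcal Q_J|/|\mathcal Q_J|\to0$ as $J\to\infty$.

**Definition 3.1.** An *array* is a finitely supported function $a:\mathbb Z^d\to\mathbb R$. Put $\|a\|^2=\sum a_n^2$, $\hat a(v)=\sum a_ne(n\cdot v)$ and
$$S_a^*(u,v)=\max_I\Big|\sum_{n\in I}a_ng(u+n\cdot v)\Big|,$$
where $I$ runs over the intervals of the lexicographic order. When no argument is shown, $(u,v)$ is uniform on $\mathbb T^{1+d}$.

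For $d=1$, translating $a$ does not change the law of $S_a^*$, and $S_a^*$ lies between the maximal absolute partial sum and twice that quantity.

**Lemma 3.2.** *For every array $a$ there are arrays $a^{(Q)}$ on $\mathbb Z$ with $\|a^{(Q)}\|=\|a\|$ and $S^*_{a^{(Q)}}\to S_a^*$ in distribution. Hence, after a change of $K$, (K) implies $P(S_a^*>\lambda)\le K\|a\|^2/\lambda^2$ and (D) implies $E(S_a^*)^2\le K\|a\|^2$, for all arrays in all dimensions.*

*Proof.* Place $a_n$ at $n_1Q^d+\dots+n_dQ$. For large integers $Q$ this preserves the order on the support, so
$$S^*_{a^{(Q)}}(U,V)=S_a^*\big(U,(Q^dV,\dots,QV)\big).$$
By Weyl's criterion the argument on the right converges in law to the uniform distribution. Since $g$ is monotone on $(0,1)$, the function $S_a^*$ is continuous almost everywhere. The continuous mapping theorem gives the first claim. The portmanteau theorem and Fatou's lemma give the second. ∎

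**Lemma 3.3** (Lacey and Li [10, Theorem 1.1]). *Let $H_\theta f(x)=\mathrm{p.v.}\int f(x-y\theta)\,dy/y$. If $f$ is a Schwartz function on $\mathbb R^2$ with Fourier support in $\{5/4\le|\xi|\le15/8\}$, then*
$$\Big|\Big\{\sup_{|\theta|=1}|H_\theta f|>\lambda\Big\}\Big|\le C\lambda^{-2}\|f\|_2^2 .$$

**Lemma 3.4.** *For integers $j\ge0$, $N\ge1$ and $f\in L^2(\mathbb T^2)$, put*
$$\mathcal M_jf(u,v)=\sup_{t\in\mathbb R}\Big|\sum_{2^j\le m<2^{j+1}}\ \sum_{|l|\le N,\ l\le tm}\hat f(m,l)e(mu+lv)\Big| .$$
*Then, uniformly in $N$,*
$$P(\mathcal M_jf>\lambda)\le C\lambda^{-2}\|f\|_2^2,\qquad \|\mathcal M_jf\|_2\le C\sqrt{j+1}\,\|f\|_2 .$$

*Proof.* For the first bound we split the range of $m$ in two. We may then assume that $f$ is a trigonometric polynomial with $M\le m<\sqrt2M$ and $|l|\le N$. The supremum may be taken over finitely many $t$, none equal to a ratio $l/m$.

Choose a Schwartz function $\varphi$ with compact Fourier support and $|\varphi|\ge1$ on $[0,1]^2$. Set
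$$f_\delta(x)=f(1.3x_1/M,\epsilon x_2)\,\varphi(\delta x).$$
For small $\epsilon$ and then small $\delta$, Lemma 3.3 applies to $f_\delta$. Each partial sum in $\mathcal M_jf$, rescaled and multiplied by $\varphi(\delta x)$, is the Fourier projection of $f_\delta$ onto a half-plane bounded by a line through the origin. Such a projection equals $\frac12f_\delta+\frac i{2\pi}H_\theta f_\delta$ for some $\theta$. Apply Lemma 3.3, restrict to $[0,1/\delta]^2$, multiply by $\delta^2$ and let $\delta\to0$. Periodicity gives the first bound.

The Carleson–Hunt theorem, applied separately for each $m$, gives $\|\mathcal M_jf\|_p\le C2^j\|f\|_p$ for $p=3/2$ and $p=3$. Split $f$ according as $|f|>B\lambda$, $\lambda/B<|f|\le B\lambda$ or $|f|\le\lambda/B$. Use the $L^{3/2}$ bound, the weak $L^2$ bound and the $L^3$ bound on the respective pieces. This yields
$$\int_0^\infty\lambda P(\mathcal M_jf>3\lambda)\,d\lambda\le C\|f\|_2^2\big(2^{3j/2}B^{-1/2}+\ln B+2^{3j}B^{-1}\big).$$
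Take $B=2^{3j+1}$. ∎

**Lemma 3.5.** *Put $b_j^2=\sum_{2^j\le m<2^{j+1}}|c_m|^2$.*

(a) *We have*
$$\sum_{j\ge0}b_j\le C\int_0^\infty\sqrt T\,dt,\qquad \sum_{j\ge0}\sqrt{j+1}\,b_j\le C\int_0^\infty\sqrt{T\ln(e/T)}\,dt.$$

(b) *We have $s_m\ge0$ for $m\ge1$. For $1\le x<y\le\infty$,*
$$D(x,y)\ge c\int_0^\infty\sqrt{T(t)}\;I\big(1/y\le T(t)\le1/(4x)\big)\,dt .$$

*Proof.* Write $g=\int_0^\infty[I(g>t)-I(g<-t)]\,dt$. The two level sets are intervals ending at $1$ and starting at $0$, respectively. Their lengths $p_+(t)$ and $p_-(t)$ add up to $T(t)$.

The $m$th Fourier coefficient of an interval of length $p$ has modulus at most $\min(p,1/m)$. Minkowski's inequality gives $b_j\le2\int_0^\infty\min(2^{j/2}T,2^{-j/2})\,dt$. Summing over $j$ proves (a).

Direct integration gives
$$s_m=\frac1{\pi m}\int_0^\infty\big[\sin^2(\pi mp_+(t))+\sin^2(\pi mp_-(t))\big]\,dt\ge0 .$$
Suppose that $T(t)>0$ and $1/y\le T(t)\le1/(4x)$. Let $p=\max(p_+,p_-)\ge T/2$. The interval $[1/(4p),1/(2p)]$ lies in $[x,y]$ and contains at least $1/(8p)$ integers. Each of them satisfies $m^{-3/2}\sin^2(\pi mp)\ge cp^{3/2}$. This proves (b). ∎

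**Lemma 3.6.** *For every integer $M'\ge1$ there is an even measurable function $\tau:\mathbb T\to\{1,2,\dots\}$ with finitely many values such that*
$$\Omega=\{w:\ m\,\tau(mw)=\tau(w)\text{ for }1\le m\le M'\}$$
*has measure at least $1/2$.*

*Proof.* Take $\mathcal Q=\mathcal Q_J$ with $J$ so large that $\mathcal Q^-=\bigcap_{m\le M'}m\mathcal Q$ contains at least three quarters of $\mathcal Q^+=\bigcup_{m\le M'}m\mathcal Q$. For irrational $w$, the numbers $\langle qw\rangle$, $q\in\mathcal Q^+$, are distinct. We can therefore partition $[0,1/2]$ into finitely many cells so that these numbers lie in different cells for a set of $w$ of measure at least $2/3$.

Rank the cells uniformly at random. Let $\tau(w)$ be the least $q\in\mathcal Q$ that minimizes the rank of the cell of $\langle qw\rangle$. For $w$ in the above set, the minimizer over $\mathcal Q^+$ lies in $\mathcal Q^-$ with probability at least $3/4$. In that case it equals $m\tau(mw)$ for every $m\le M'$. Thus the expected measure of $\Omega$ is at least $1/2$, and some ranking will do. ∎

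The next lemma constructs the weights behind both necessary conditions.

**Lemma 3.7.** *For each large $M$ there are an array $b$ on $\mathbb Z^3$, an event $A\subset\mathbb T^4$ of positive probability, and random variables $\rho$, $\Theta$ and $\mathcal E\ge0$ with the following properties.*

(a) *$\|\hat b\|_\infty\le M^3$ and $\|b\|^2\le24P(A)$.*

(b) *On $A$ we have $\sqrt M\le\rho\le M$. Given $A$, the pair $(U,\Theta)$ is uniform on $\mathbb T^2$ and independent of $\rho$.*

(c) *$E(\mathcal E^2\mid A)\to0$ as $M\to\infty$.*

(d) *Almost surely on $A$, for every $\eta\in(0,1/8]$ such that*
$$U\in(-2\eta,-\eta],\qquad \Theta\in[3\eta/\rho,4\eta/\rho], \tag{3.1}$$
*we have*
$$S_b^*\ge\frac{\sqrt\rho}{8\pi\eta}\,D(1/\eta,M^5)-\mathcal E .$$

*Proof.* Put $R=M^6$. Choose an integer $M'\ge R$ with $(R^2+1)\sum_{|m|>M'}|c_m|^2\le1/M$, and take $\tau,\Omega$ from Lemma 3.6. Write the uniform point of $\mathbb T^4$ as $(U,V,Z)$, with $Z=(W,W')$.

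*Step 1: the weights.* Let $L=\ln(R\max\tau)$. For $z=(w,w')$ define
$$\rho(z)=\exp\big(2L\langle\tau(w)w'\rangle\big)/\tau(w).$$
Given $W$, the variable $\ln\rho(Z)$ is uniform on an interval of length $L$ containing $[0,\ln R]$. Moreover,
$$\tau(mw)=\tau(w)/|m|,\quad \rho(mz)=|m|\rho(z)\qquad(w\in\Omega,\ 1\le|m|\le M'). \tag{3.2}$$
Put
$$\rho=\rho(Z),\qquad \Theta=\tau(W)V,\qquad A=\{W\in\Omega,\ \sqrt M\le\rho\le M\}.$$
Then (b) holds, and $P(A)\ge(\ln M)/(4L)$.

Define $\phi_n(z)=\rho(z)^{-1/2}$ if $\rho(z)\le R$ and $n=k\tau(w)$ for an integer $k$ with $1\le k\le\rho(z)$. Otherwise put $\phi_n(z)=0$. Only finitely many $\phi_n$ are nonzero, each is even, and
$$\sum_n\phi_n\le M^3,\qquad \sum_n\phi_n^2\le I(1\le\rho(\cdot)\le R).$$
Let $\sum_{j\in\mathbb Z^2}b_{n,j}e(j\cdot z)$ be the Fejér mean of $\phi_n$, of a large order common to all $n$. The $b_{n,j}$ are real and define the array $b$. Fejér means are positive and contract $L^2$. Hence $\|\hat b\|_\infty\le M^3$ and $\|b\|^2\le(6\ln M)/L$, which gives (a).

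As the order tends to infinity, $\sum_jb_{n,j}g(U+nV+j\cdot Z)$ converges in $L^2$ to
$$\xi_n=\sum_{m\ne0}c_me(m(U+nV))\,\phi_n(mZ).$$
This follows from orthogonality in $U$, since $mZ$ is uniform. For a sufficiently large order we therefore have
$$S_b^*\ge\max_I\Big|\sum_{n\in I}\xi_n\Big|-\mathcal E_1,\qquad E(\mathcal E_1^2\mid A)\le1/M,$$
where $I$ runs over the intervals of $\mathbb Z$.

*Step 2: the partial sums.* We work on $A$. For $0\le t\le1$, consider $\sum_{n\le t\rho\tau(W)}\xi_n$. If $1\le|m|\le M'$, then by (3.2) the contributing indices are $n=k\tau(W)/|m|$ with $1\le k\le t\rho|m|$, provided $\rho|m|\le R$. For these, $\phi_n(mZ)=(\rho|m|)^{-1/2}$ and $e(mnV)=e(\pm k\Theta)$, with the sign of $m$. The frequencies $|m|\le M'$ thus contribute
$$\Sigma(t)=2\operatorname{Re}\sum_{1\le m\le R/\rho}\frac{c_me(mU)}{\sqrt{\rho m}}\sum_{1\le k\le t\rho m}e(k\Theta).$$

Given $Z$, the remaining frequencies contribute a term with second moment at most $\sum_{|m|>M'}|c_m|^2$, because $\sum_n\phi_n^2\le1$. The step function $\Sigma$ takes all its values on a set of at most $R^2+1$ points determined by $Z$. Let $\mathcal E_2$ be the largest absolute remainder at these points. Then $E(\mathcal E_2^2\mid A)\le1/M$, and
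$$S_b^*\ge\max\Sigma-\min\Sigma-\mathcal E_1-2\mathcal E_2 .$$

*Step 3: the oscillation.* Uniformly for $x\ge0$ and $0<y\le1/2$,
$$\sum_{1\le k\le x}e(ky)=\frac{e(xy)-1}{2\pi iy}+O(1).$$
Put $\Gamma(x)=\operatorname{Im}\sum_{1\le m\le R/\rho}c_mm^{-1/2}e(mx)$. Under (3.1), the Cauchy–Schwarz inequality gives
$$\Sigma(t)=\frac{\Gamma(U+t\rho\Theta)-\Gamma(U)}{\pi\Theta\sqrt\rho}+O\big(\|g\|_2M^{-1/4}\sqrt{\ln M}\big).$$
As $t$ runs over $[0,1]$, the point $U+t\rho\Theta$ covers $[-\eta,\eta]$. Since $s_m\ge0$ and $R/\rho\ge M^5$,
$$\Gamma(0)-\frac1{2\eta}\int_{-\eta}^\eta\Gamma=\sum_{1\le m\le R/\rho}\frac{s_m}{\sqrt m}\Big(1-\frac{\sin2\pi m\eta}{2\pi m\eta}\Big)\ge\frac12D(1/\eta,M^5).$$
Finally, $1/(\pi\Theta\sqrt\rho)\ge\sqrt\rho/(4\pi\eta)$. So (c) and (d) hold with
$$\mathcal E=\mathcal E_1+2\mathcal E_2+C\|g\|_2M^{-1/4}\sqrt{\ln M}.\qquad∎$$

## 4. Results

The first theorem reduces the statistical question to (K). Its proof follows the idea of Stein's maximal principle [14].

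**Theorem 4.1.** *Let $F$ have mean zero and finite variance. For the errors (1.1), the following are equivalent.*

(i) *Inequality (K) holds.*

(ii) *The series $\sum a_n\varepsilon_n$ converges almost surely whenever $\sum a_n^2<\infty$.*

(iii) *We have $\hat\beta_n\to\beta$ almost surely whenever $\sum\alpha_n^2=\infty$.*

*If they fail, there are square summable weights whose partial sums $\sum_{n\le N}a_n\varepsilon_n$ are almost surely unbounded. There is also a design with $|\alpha_n|\le1$ and $\sum\alpha_n^2=\infty$ for which $\limsup|\hat\beta_n-\beta|=\infty$ almost surely.*

*Proof.* Applying (K) to the tails of the series gives (ii). For (iii), apply (ii) to $a_n=\alpha_n/\sum_{k\le n}\alpha_k^2$, starting at the first nonzero $\alpha_n$, and use Kronecker's lemma.

Suppose that (K) fails, and fix $k\ge1$. There are a nonzero array $a$ on $\mathbb Z$ and $\lambda>0$ such that
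$$p:=P(S_a^*>\lambda)\ge2k^5\|a\|^2/\lambda^2.$$
Let $R=\lceil k/p\rceil\le2k/p$. Define $a'$ on $(\mathbb Z^2)^R$ by placing $a_n$, for each $l\le R$, at the point whose $l$th component is $(1,n)$ and whose other components vanish. Then $\|a'\|\le\lambda/k^2$. Also $S_{a'}^*$ dominates the maximum of $R$ independent copies of $S_a^*$, so $P(S_{a'}^*>\lambda)\ge1-e^{-k}$.

After normalizing, Lemma 3.2 gives an array on $\mathbb Z$ of norm one with $P(S^*>k^2)>1-2^{-k}$. Translate these arrays, for $k=1,2,\dots$, into consecutive disjoint blocks of positive integers, and call the resulting sequence $(\alpha_n)$.

By the Borel–Cantelli lemma, almost surely every sufficiently late block $k$ contains an interval on which $|\sum\alpha_n\varepsilon_n|>k^2$. The sum of $\alpha_n^2$ up to the end of that block is $k$. Hence $|\hat\beta_n-\beta|>k/2$ just before the interval or at its end. Dividing the $k$th block by $k$ gives square summable weights with unbounded partial sums. ∎

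Next we give the sufficient conditions.

**Theorem 4.2.** *Let $F$ have mean zero and finite variance. For the errors (1.1), inequality (K) holds with*
$$K=C\Big(\int_0^\infty\sqrt{T(t)}\,dt\Big)^2,$$
*and inequality (D) holds with*
$$K=C\Big(\int_0^\infty\sqrt{T(t)\ln(e/T(t))}\,dt\Big)^2,$$
*whenever the respective integral is finite.*

*Proof.* Put
$$f_j(u,v)=\sum_{n\le N}a_n\sum_{2^j\le m<2^{j+1}}c_me(mu+mnv).$$
The frequencies $(m,mn)$ are distinct, so $\|f_j\|_2=\|a\|b_j$. For a frequency $(m,l)=(m,mn)$, the condition $n\le k$ reads $l\le km$. Taking the truncation in each $\mathcal M_j$ large enough, we obtain
$$\max_{k\le N}\Big|\sum_{n\le k}a_n\varepsilon_n\Big|\le2\sum_{j\ge0}\mathcal M_jf_j(U,V)\quad\text{a.s.}$$
The weak $L^2$ quasinorm is equivalent to a norm. By Lemma 3.4, the left side therefore has weak $L^2$ norm at most $C\|a\|\sum b_j$, and $L^2$ norm at most $C\|a\|\sum\sqrt{j+1}\,b_j$. Now apply Lemma 3.5(a). ∎

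We turn to the necessary conditions, beginning with the simpler one.

**Theorem 4.3.** *Let $F$ have mean zero and finite variance. If (D) holds for the errors (1.1), then*
$$\int_1^\infty\Big(\int_x^\infty\sqrt{T(t)}\,dt\Big)^2\frac{dx}x<\infty .$$

*Proof.* Take $b$ from Lemma 3.7. By Lemma 3.2 and property (a), $E((S_b^*)^2\mid A)\le24K$.

The events (3.1) with $\eta=2^{-j}$, $j\ge3$, are disjoint. Given $A$ and $\rho$, each has probability $\eta^2/\rho$. Hence (d) gives
$$\frac1{64\pi^2}\sum_{j\ge3}D(2^j,M^5)^2\le E\big((S_b^*+\mathcal E)^2\mid A\big)\le48K+o(1).$$
Letting $M\to\infty$, we get $\sum_jD(2^j,\infty)^2<\infty$.

For large $x$ and all $t\ge x$, Chebyshev's inequality gives $T(t)\le1/(4x)$. Lemma 3.5(b) then yields $\int_x^\infty\sqrt T\,dt\le CD(x,\infty)$, and the theorem follows. ∎

**Theorem 4.4.** *Let $F$ have mean zero and finite variance. If (K) holds for the errors (1.1), then*
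$$\lim_{x\to\infty}\int_x^{x^2}\sqrt{T(t)}\,dt=0 .$$

*Proof.* It suffices to show that $D(M^4,M^5)\to0$ as the real parameter $M$ tends to infinity. Indeed, nine ranges of this form cover $[x,x^6]$, so $D(x,x^6)\to0$. For large $x$, separating the set where $T<x^{-6}$ and using Lemma 3.5(b) gives
$$\int_x^{x^2}\sqrt T\,dt\le x^{-1}+CD(x,x^6).$$

Suppose instead that $D(M^4,M^5)\ge\omega$ for arbitrarily large $M$, where $0<\omega\le1$. Let $K$ be the constant for arrays from Lemma 3.2. We shall raise a lower bound for $K$ by a fixed amount as many times as we please.

*Step 1: building blocks.* Put $c_0=1/48$ and $c_1=\omega/(16\pi)$. We claim that for arbitrarily large $M$ there are an array $b$ on $\mathbb Z^3$ and a number $h_0\ge1$ with the following properties. First, $\|b\|=1$ and $\|\hat b\|_\infty\le h_0$. Second, for each $h\in[h_0,Mh_0]$ there is a set $E_h$ with
$$E_h\subset[-1/M,0]\times\mathbb T^3,\qquad P(E_h)=c_0h^{-2},\qquad S_b^*>c_1h\ \text{ on }E_h. \tag{4.1}$$

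To see this, use Lemma 3.7 with $\eta=\sqrt\rho/h'$, where $h'\in[M^3,M^4]$. Then $M^{-4}\le\eta\le M^{-5/2}$. Given $A$, the event (3.1) has probability $h'^{-2}$, and on it $S_b^*\ge2c_1h'-\mathcal E$. By (c), for large $M$ we have $P(\mathcal E\ge c_1h'\mid A)\le h'^{-2}/2$.

Thus $S_b^*>c_1h'$ on a subset of $[-1/M,0]\times\mathbb T^3$ of probability at least
$$P(A)/(2h'^2)\ge c_0\|b\|^2h'^{-2}.$$
In particular $b\ne0$. Divide $b$ by its norm, put $h=h'/\|b\|$ and $h_0=M^3/\|b\|$, and shrink the set to the required measure. We have $h_0\ge1$ because $\|b\|\le\|\hat b\|_\infty\le M^3$. This proves the claim.

*Step 2: the induction.* Call $\kappa\ge0$ *attainable* if for every $\Lambda>1$ there are an array $a$ with $\|a\|=1$ and a number $\lambda_0\ge1$ such that
$$P(S_a^*>\lambda)\ge\kappa\lambda^{-2}\qquad(\lambda_0\le\lambda\le\Lambda\lambda_0). \tag{4.2}$$
Zero is attainable, and every attainable $\kappa$ is at most $K$. Put $\delta=c_0c_1^2$. We shall show that if $\kappa$ is attainable, then so is $\kappa+\delta/4$. This is the desired contradiction.

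Fix $\Lambda>1$. Choose $L\ge7$ so large that $7K/L\le\delta/8$ and $(4K+\delta)/L^2\le1/4$. Choose an array $a$, on $\mathbb Z^d$ say, and $\lambda_0$ satisfying (4.2) with $2L^2\Lambda$ in place of $\Lambda$. From now on,
$$L\lambda_0\le\lambda\le\lambda_1:=L\Lambda\lambda_0 .$$

By dominated convergence, we can choose $\mathcal Q=\mathcal Q_J\cup(-\mathcal Q_J)$ such that
$$\Big(\sum_n|a_n|\Big)^2\sum_{m\ne0}|c_m|^2\frac{|m\mathcal Q\triangle\mathcal Q|}{|\mathcal Q|}\le\frac\delta{8\lambda_1^2}. \tag{4.3}$$
Only now take $b$ and $h_0$ from Step 1, with
$$M\ge4|\mathcal Q|\,|\operatorname{supp}a|,\qquad M\ge\frac{2|\mathcal Q|\lambda_1}{c_1\min_{a_n\ne0}|a_n|}. \tag{4.4}$$
Put $R=\lceil|\mathcal Q|h_0^2\rceil$ and $N=R|\mathcal Q|$, so that $|\mathcal Q|h_0\le\sqrt N\le2|\mathcal Q|h_0$.

Define an array $a'$ on $\mathbb Z^d\times(\mathbb Z\times\mathbb Z^3)^R$ as follows. For $l\le R$ and $q\in\mathcal Q$, place $a_nb_k/\sqrt N$ at
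$$\big(n;0,\dots,0,(q,qk),0,\dots,0\big),$$
where $(q,qk)$ is the $l$th of the last $R$ components. These points are distinct, so $\|a'\|=1$. Denote the corresponding independent uniform variables by $U$, $V\in\mathbb T^d$ and $(X_l,W_l)\in\mathbb T\times\mathbb T^3$, $l\le R$.

*Step 3: the large values of $S_a^*$ are retained.* The variables $\psi_{l,q}=e(qX_l)\hat b(qW_l)$, $q\ne0$, are centered and orthonormal. Put
$$\Psi_m=N^{-1/2}\sum_{l\le R}\sum_{q\in m\mathcal Q}\psi_{l,q},\qquad\Psi=\Psi_1 .$$
Then $E|\Psi_m-\Psi|^2=|m\mathcal Q\triangle\mathcal Q|/|\mathcal Q|$.

Since $\mathcal Q$ is symmetric, $\Psi$ is a sum over $l$ of independent centered real variables. Each is bounded by $|\mathcal Q|h_0/\sqrt N\le1$. Therefore $E\Psi^2=1$ and $E\Psi^4\le4$. Also, $\Psi$ is independent of $(U,V)$.

The terms of the weighted sum for $a'$ with first component $n$ add up to
$$a_n\sum_{m\ne0}c_me(m(U+n\cdot V))\Psi_m .$$
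Replacing each $\Psi_m$ by $\Psi$ turns this into $\Psi a_ng(U+n\cdot V)$. Orthogonality in $U$ and (4.3) now give
$$S_{a'}^*\ge|\Psi|S_a^*(U,V)-\mathcal E',\qquad P(\mathcal E'>1)\le E\mathcal E'^2\le\frac\delta{8\lambda^2}. \tag{4.5}$$

Let $B=\{|\Psi|S_a^*(U,V)>\lambda+1\}$. When $1/L\le|\Psi|\le L$, the level $(\lambda+1)/|\Psi|$ lies in $[\lambda_0,2L^2\Lambda\lambda_0]$. Moreover, $E[\Psi^2I(1/L\le|\Psi|\le L)]\ge1-5/L^2$. Conditioning on $\Psi$ and using (4.2), we get
$$P(B)\ge\frac{\kappa(1-5/L^2)}{(\lambda+1)^2}\ge\frac{\kappa-7K/L}{\lambda^2}\ge\frac{\kappa-\delta/8}{\lambda^2}. \tag{4.6}$$

*Step 4: the blocks add further large values.* For $a_n\ne0$, put $h_n=\lambda\sqrt N/(c_1|a_n|)$. By (4.4), $h_n\in[h_0,Mh_0]$. Define
$$G_{n,l,q}=\{(U+n\cdot V+qX_l,\ qW_l)\in E_{h_n}\}.$$
For fixed $(n,l,q)$, the corresponding support points of $a'$ are consecutive, and they occur in the order of $k$ or in the reverse order. Hence
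$$S_{a'}^*\ge|a_n|N^{-1/2}S_b^*(U+n\cdot V+qX_l,\ qW_l).$$
By (4.1), $S_{a'}^*>\lambda$ on each $G_{n,l,q}$, and
$$\sum_{n,l,q}P(G_{n,l,q})=\delta\lambda^{-2}.$$

Fix one such event $G=G_{n,l,q}$. Because $(X_l,W_l)$ is uniform, $G$ is independent of the collection consisting of $U$, $V$ and all $(X_{l'},W_{l'})$ with $l'\ne l$. We bound three kinds of overlap.

- The events $G_{n',l',q'}$ with $l'\ne l$ are independent of $G$. Their conditional probabilities given $G$ add up to at most $\delta/L^2$.

- Suppose that $l'=l$ and $(n',q')\ne(n,q)$. Given $W_l$, the points $U+n\cdot V+qX_l$ and $U+n'\cdot V+q'X_l$ are independent and uniform. The event $G_{n',l,q'}$ confines the second point to an arc of length $1/M$, so $P(G_{n',l,q'}\mid G)\le1/M$. By (4.4), these probabilities add up to at most $1/4$.

- Let $\Psi'$ be $\Psi$ without its $l$th summand. Then $B\subset\{(|\Psi'|+1)S_a^*(U,V)>\lambda\}$, and the latter event is independent of $G$. Thus $P(B\mid G)\le K\lambda^{-2}E(|\Psi'|+1)^2\le4K/L^2$.

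The three bounds add up to at most $1/2$. Consequently,
$$P\Big(B\cup\bigcup_{n,l,q}G_{n,l,q}\Big)\ge P(B)+\frac{\delta}{2\lambda^2}.$$
Together with (4.5) and (4.6), this gives
$$P(S_{a'}^*>\lambda)\ge(\kappa+\delta/4)\lambda^{-2}\qquad(L\lambda_0\le\lambda\le\Lambda L\lambda_0).$$
So $\kappa+\delta/4$ is attainable, and the proof is complete. ∎

## 5. Example

Write $\log^+t=\max(1,\ln t)$. The errors in [15] are symmetric with tail $1/(1+t^r\log^+t)$, $1<r<2$, up to scale. Consider the analogous family at the index $r=2$:
$$T(t)=\frac1{1+t^2(\log^+t)^\gamma},\qquad t\ge0 .$$
The variance is finite exactly when $\gamma>1$.

**Corollary 5.1.** *Let $F$ have mean zero and $T(t)\asymp t^{-2}(\ln t)^{-\gamma}$ as $t\to\infty$, where $\gamma>1$. For the errors (1.1), the properties in Theorem 4.1 hold if and only if $\gamma>2$. Inequality (D) holds if and only if $\gamma>3$.*

*Proof.* The two integrals in Theorem 4.2 are finite for $\gamma>2$ and $\gamma>3$, respectively. We have $\int_x^{x^2}\sqrt T\,dt\asymp(\ln x)^{1-\gamma/2}$, which does not tend to zero when $\gamma\le2$. So Theorem 4.4 excludes (K), and hence (D), in that range. When $2<\gamma\le3$, we have $\int_x^\infty\sqrt T\,dt\asymp(\ln x)^{1-\gamma/2}$, and the integral in Theorem 4.3 diverges. ∎

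**Table 1.** Properties of the errors (1.1) with mean zero and $T(t)\asymp t^{-2}(\ln t)^{-\gamma}$. Consistency is required for every design with $\sum\alpha_n^2=\infty$.

| | $1<\gamma\le2$ | $2<\gamma\le3$ | $\gamma>3$ |
|---|---|---|---|
| $\hat\beta_n\to\beta$ in probability | yes | yes | yes |
| $\hat\beta_n\to\beta$ almost surely, and (K) | no | yes | yes |
| (D) | no | no | yes |

In terms of moments, the Cauchy–Schwarz inequality and Theorem 4.2 show that $E\varepsilon_1^2(\log^+|\varepsilon_1|)^p<\infty$ implies (K) when $p>1$. The case $\gamma=2$ shows that no $p<1$ suffices. When (K) holds, property (ii) is also the hypothesis under which Lai, Robbins and Wei [11] prove strong consistency of least squares in multiple regression, for designs with $(X_n^{\top}X_n)^{-1}\to0$.

For the indices $1<r<2$ treated in [15], pairwise independent errors have the same convergence criterion as independent ones. We include the routine proof for comparison and claim no novelty for it.

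**Proposition 5.2.** *Let $\{\varepsilon_n\}$ be any pairwise independent, identically distributed sequence with mean zero and $T(t)\asymp t^{-r}\ell(t)$, where $1<r<2$ and $\ell$ is slowly varying. Then $\sum a_n\varepsilon_n$ converges almost surely if and only if $\sum p_n<\infty$, where $p_n=P(|a_n\varepsilon_1|>1)$.*

*Proof.* Necessity follows from the second Borel–Cantelli lemma, which holds under pairwise independence.

Suppose that $\sum p_n<\infty$. Then $a_n\to0$, and we may assume $|a_n|\le1$. Constants below may depend on $F$ and $(a_n)$. By Karamata's theorem, $\sum E|a_n\varepsilon_n|I(|a_n\varepsilon_n|>1)<\infty$, so these parts converge absolutely after centering.

For $k\ge0$ and a fixed sign, put
$$Z_{nk}=\pm a_n\varepsilon_n\,I(2^{-k-1}<\pm a_n\varepsilon_n\le2^{-k}).$$
Fix $\theta\in(r,2)$. Potter's bound gives $P(Z_{nk}\ne0)\le C2^{k\theta}p_n$. Hence
$$\sum_nEZ_{nk}\le C2^k,\qquad \sum_nEZ_{nk}^2\le C2^{-k(2-\theta)}.$$
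Cut the positive integers into $O(4^k)$ intervals, each either a single index or of total mean at most $2^{-k}$. Since $Z_{nk}\ge0$, every centered partial sum has modulus at most $2^{-k}$ plus the largest such modulus at the cut points, including the point at infinity. The Rademacher–Menshov inequality gives
$$\Big\|\sup_N\Big|\sum_{n\le N}(Z_{nk}-EZ_{nk})\Big|\Big\|_2\le2^{-k}+C(k+1)2^{-k(2-\theta)/2}.$$
This is summable in $k$, and for each $k$ the series in $n$ converges almost surely. Dominated convergence completes the proof. ∎

We have not obtained an exact criterion for every $F$. In particular, Theorems 4.2 and 4.4 do not decide whether $E\varepsilon_1^2\log^+|\varepsilon_1|<\infty$ implies (K). Tails of index two with infinite variance are also not covered.

## References

[1] Aistleitner C., Berkes I. and Seip K., 2015, GCD sums from Poisson integrals and systems of dilated functions, J. Eur. Math. Soc., 17, 1517–1546.

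[2] Avila A. and Candela P., 2016, Towers for commuting endomorphisms, and combinatorial applications, Ann. Inst. Fourier, 66, 1529–1544.

[3] Carleson L., 1966, On convergence and growth of partial sums of Fourier series, Acta Math., 116, 135–157.

[4] Demeter C., 2010, Singular integrals along $N$ directions in $\mathbb R^2$, Proc. Amer. Math. Soc., 138, 4433–4442.

[5] del Junco A. and Rosenblatt J., 1979, Counterexamples in ergodic theory and number theory, Math. Ann., 245, 185–197.

[6] Hunt R.A., 1968, On the convergence of Fourier series, in: Orthogonal Expansions and their Continuous Analogues, Southern Illinois Univ. Press, 235–255.

[7] Janson S., 1988, Some pairwise independent sequences for which the central limit theorem fails, Stochastics, 23, 439–448.

[8] Karagulyan G.A., 2007, On unboundedness of maximal operators for directional Hilbert transforms, Proc. Amer. Math. Soc., 135, 3133–3141.

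[9] Kenig C.E. and Tomas P.A., 1980, Maximal operators defined by Fourier multipliers, Studia Math., 68, 79–83.

[10] Lacey M.T. and Li X., 2006, Maximal theorems for the directional Hilbert transform on the plane, Trans. Amer. Math. Soc., 358, 4099–4117.

[11] Lai T.L., Robbins H. and Wei C.Z., 1979, Strong consistency of least squares estimates in multiple regression II, J. Multivariate Anal., 9, 343–361.

[12] Lewko M. and Radziwiłł M., 2017, Refinements of Gál's theorem and applications, Adv. Math., 305, 280–297.

[13] Narayanan S., 2018, Pairwise independent random walks can be slightly unbounded, arXiv:1807.04910.

[14] Stein E.M., 1961, On limits of sequences of operators, Ann. of Math., 74, 140–170.

[15] Tran Dong Xuan, Nguyen Tran Quyen, Nguyen Thi Thu An and Le Van Dung, 2021, Convergence in probability for the estimator of nonparametric regression model based on pairwise independent errors with heavy tails, DTU Journal of Science and Technology, 02(45), 51–57.
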